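\documentclass[a4paper]{article}
\usepackage{amssymb, amsthm, amsmath}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Filt}{\mathcal{F}}
\newcommand{\STOP}{\mathcal{T}}
\newcommand{\I}{\mathds{1}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\epsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\SDG}{SDG}
\DeclareMathOperator{\GDG}{GDG}

\title{A Short Proof of Guo's Theorem on Dynkin Games\\ with Unordered Payoff Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a zero-sum Dynkin game, two players choose stopping times, and one of three payoff processes is paid according to who stops first. For a finite horizon and integrable payoffs in no particular order (c\`adl\`ag, in continuous time), Guo determined when every subgame has a value, or a Nash equilibrium, in pure strategies. We derive his discrete-time and continuous-time theorems together from one chain of three inequalities. Like Guo, we take as known the classical continuous-time theorem for ordered payoffs. Part of the argument also identifies the upper and lower values with the values of two ordered games, which gives a criterion for a single starting time.
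\end{abstract}

\section{Introduction}

A \emph{Dynkin game} \cite{Dynkin} is an optimal stopping problem with two players whose interests are opposed. The max-player receives $X$ when he stops first, $Y$ when the min-player does, and $Z$ in case of a tie. The \emph{standard} case $X\leq Z\leq Y$ goes back to Neveu \cite{Neveu} in discrete time and to Lepeltier and Maingueneau \cite{LM}, among others, in continuous time. It underlies the game options of Kifer \cite{Kifer00}. Without the ordering, a value in pure strategies may fail to exist.

Guo \cite[Theorems 2.16 and 3.15]{Guo} found the exact condition for a finite horizon and integrable payoffs, c\`adl\`ag in continuous time. Let $V$ be the value process of the standard game in which $X$ and $Y$ are replaced by $L=X\wedge Z$ and $U=Y\vee Z$. The original game has a value at every starting time if and only if
\[
X\wedge Y\leq V\leq X\vee Y,
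\]
and it then has a Nash equilibrium exactly when the standard game has one. Guo's discrete-time proof consists of two backward inductions and a necessity argument. His continuous-time proof is separate. It compares $V$ with a family of right-continuous Snell envelopes, proves a truncation theorem for equilibria of the standard game, and then distinguishes the possible orderings of the payoffs \cite[Lemma 3.6 and Propositions 3.7, 3.8, 3.12]{Guo}.

We give one short proof for both settings. Let $C^A(\si)$ be the most that the max-player can expect if he may collect a process $A$ before time $\si$, and otherwise receives $U_\si$. The worst-case cost of $\si$ to the min-player is $C^X(\si)$ in the original game and $C^L(\si)$ in the standard one. If $\kappa$ is the first time that $X\geq U$, then
\[
C^X(\si\wedge\kappa)\ \leq\ C^{X\wedge U}(\si)\ \leq\ C^L(\si)\ \leq\ C^X(\si).
\]
The first inequality comes from a pathwise identity, the second is where Guo's condition enters, and the third is just $L\leq X$. The chain transfers the value, $\ep$-optimal strategies and equilibria in both directions at once. It uses no Snell envelope theory, optional sampling or induction. The only result on games that we quote is the continuous-time theorem for ordered payoffs, which is needed to define $V$ and is also quoted in \cite{Guo}. We do not need its part on equilibria.

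Several ingredients come from earlier work. The processes $L,U,V$, the treatment of ties in Lemma \ref{lem:cost} and the necessity argument are due to Guo \cite[Lemma 3.10 and Proposition 3.13]{Guo}. Cutting a game off when two payoffs first cross is an idea of Laraki and Solan \cite{LS}, who use the first time that $X\geq Y$. The processes $X\wedge U$ and $Y\vee L$ are the obstacles of the associated game of Christensen and Lindensj\"o \cite{CL}. The pasting of stopping times in Lemma \ref{lem:restart} is the usual one from dynamic programming.

Section \ref{sec:standard} recalls the standard game, and Section \ref{sec:general} proves Guo's results, which are collected in Theorem \ref{thm:main}. Section \ref{sec:fixed} is not needed for that proof. It answers the question about a single starting time raised in \cite[Remark 2.17]{Guo}. Randomised stopping is outside our scope; for it, see Rosenberg, Solan and Vieille \cite{RSV}, Touzi and Vieille \cite{TV}, and \cite{CL,LS}.

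\section{Discrete- and Continuous-Time Dynkin Games}\label{sec:games}

Fix a finite horizon $T$. Time runs through $\{0,1,\dots,T\}$ or $[0,T]$, and every statement covers both cases unless we say otherwise. On a probability space with filtration $(\Filt_t)$, let $X,Y,Z$ be adapted processes with
\begin{equation}\label{eq:standing}
\E\sup_{t}\big(|X_t|+|Y_t|+|Z_t|\big)<\infty,\qquad X_T=Y_T=Z_T.
\end{equation}
The first requirement is the usual integrability condition. The second is a normalisation, because $X_T$ and $Y_T$ are never paid. In continuous time the processes are c\`adl\`ag and the filtration is right-continuous. We also complete the filtration, so that the entrance times below are stopping times. This loses nothing, since each stopping time of the completed filtration is almost surely equal to one of the original filtration.

We write $\E_t=\E(\,\cdot\,|\,\Filt_t)$, and $\STOP_t$ for the set of stopping times with values between $t$ and $T$. Relations between random variables hold almost surely.

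\begin{definition}
In the \emph{general Dynkin game} $\GDG_t(X,Y,Z)$, the max-player chooses $\tau\in\STOP_t$, the min-player chooses $\si\in\STOP_t$, and the payoff is
\[
R(\tau,\si)=\I_{\{\tau<\si\}}X_\tau+\I_{\{\si<\tau\}}Y_\si+\I_{\{\si=\tau\}}Z_\si .
\]
The \emph{cost} of $\si$ is $\esssup_{\tau\in\STOP_t}\E_tR(\tau,\si)$, and the \emph{guarantee} of $\tau$ is $\essinf_{\si\in\STOP_t}\E_tR(\tau,\si)$. The \emph{upper value} $\overline V_t$ is the essential infimum of the costs, and the \emph{lower value} $\underline V_t$ is the essential supremum of the guarantees. If they agree, their common value is the \emph{value} of the game. A strategy is then \emph{$\ep$-optimal}, for $\ep\geq0$, if its cost or guarantee is within $\ep$ of the value. A pair $(\tau^*,\si^*)$ is a \emph{Nash equilibrium} if
\[
\E_tR(\tau,\si^*)\leq\E_tR(\tau^*,\si^*)\leq\E_tR(\tau^*,\si)\qquad\text{for all }\tau,\si\in\STOP_t.
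\]
\end{definition}

The last condition says that the cost of $\si^*$ equals the guarantee of $\tau^*$. No guarantee exceeds any cost, so this happens exactly when the value exists and both strategies are $0$-optimal.

Replacing $(X,Y,Z)$ by $(-Y,-X,-Z)$ exchanges the players and changes the sign of the payoff. The words ``by symmetry'' always refer to this substitution.

\subsection{Standard Dynkin Game}\label{sec:standard}

Let $(L,U,Z)$ be a triple of processes as above with $L\leq Z\leq U$. Its game is called \emph{standard} and is denoted by $\SDG_t(L,U,Z)$. We write $\wt R$ for its payoff. The following result is classical.

\begin{theorem}\label{thm:standard}
For every $t$, the game $\SDG_t(L,U,Z)$ has a value $V_t$, and $L_t\leq V_t\leq U_t$. In continuous time, $V$ can be chosen right-continuous. For every $\ep>0$, the stopping times
\begin{equation}\label{eq:times}
\tau^\ep_t=\inf\{u\geq t: L_u\geq V_u-\ep\},\qquad
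\si^\ep_t=\inf\{u\geq t: U_u\leq V_u+\ep\}
\end{equation}
are $\ep$-optimal. In discrete time this also holds for $\ep=0$, and
\begin{equation}\label{eq:recursion}
V_T=Z_T,\qquad V_t=U_t\wedge(L_t\vee\E_tV_{t+1})=L_t\vee(U_t\wedge\E_tV_{t+1}).
\end{equation}
\end{theorem}

\begin{proof}
In continuous time this is the theorem of Lepeltier and Maingueneau \cite{LM}, in the form that is also quoted in \cite[Theorem 3.4(i), (ii)]{Guo}. See \cite[Theorem 2.1]{Kifer13} and its references for three payoff processes under \eqref{eq:standing}. The bounds on $V_t$ hold because either player may stop at once.

In discrete time, define $V$ by \eqref{eq:recursion}, so that $L\leq V\leq U$. For $t\leq u<\si^\ep_t$ we have $V_u<U_u$, and hence $V_u\geq\E_uV_{u+1}$. Thus $V$ is a supermartingale from $t$ to $\si^\ep_t$, and
\[
\E_t\wt R(\tau,\si^\ep_t)\leq\E_tV_{\tau\wedge\si^\ep_t}+\ep\leq V_t+\ep\qquad(\tau\in\STOP_t,\ \ep\geq0).
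\]
By symmetry, $\tau^\ep_t$ guarantees at least $V_t-\ep$.
\end{proof}

\subsection{General Dynkin Game}\label{sec:general}

Now let $X,Y,Z$ be in any order, and put
\[
L=X\wedge Z,\qquad U=Y\vee Z,\qquad K=X\wedge U=(X\wedge Y)\vee L .
\]
We abbreviate $\GDG_t(X,Y,Z)$ to $\GDG_t$ and $\SDG_t(L,U,Z)$ to $\SDG_t$, and take $V,\tau^\ep_t,\si^\ep_t$ from Theorem \ref{thm:standard}. The symmetry turns $(L,U,V)$ into $(-U,-L,-V)$, so it is enough to study the min-player. For $A\in\{L,K,X\}$ and $\tau,\si\in\STOP_t$, define
\[
G^A(\tau,\si)=\I_{\{\tau<\si\}}A_\tau+\I_{\{\si\leq\tau\}}U_\si,\qquad
C^A_t(\si)=\esssup_{\tau\in\STOP_t}\E_tG^A(\tau,\si).
\]
Since $L\leq K\leq X$, we have $C^L_t\leq C^K_t\leq C^X_t$.

The first lemma records that a max-player who waits until $\si$ can take the larger of $Y_\si$ and $Z_\si$.

\begin{lemma}\label{lem:cost}
The cost of $\si\in\STOP_t$ is $C^X_t(\si)$ in $\GDG_t$ and $C^L_t(\si)$ in $\SDG_t$.
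\end{lemma}

\begin{proof}
Clearly $R\leq G^X$. Conversely, given $\tau\in\STOP_t$, the event $B=\{\si\leq\tau,\ Y_\si>Z_\si\}$ belongs to $\Filt_{\tau\wedge\si}$, and $\si<T$ on $B$. Let $\tau'=T$ on $B$ and $\tau'=\tau\wedge\si$ elsewhere. Then $\tau'\in\STOP_t$ and $R(\tau',\si)=G^X(\tau,\si)$. This proves the first claim. The second is the first applied to $(L,U,Z)$, because $U\vee Z=U$.
\end{proof}

Guo's condition, which is invariant under the symmetry, is the following.

\begin{assumption}\label{ass}
For every $t$, we have $X_t\wedge Y_t\leq V_t\leq X_t\vee Y_t$.
\end{assumption}

\subsubsection{Sufficiency of Assumption \ref{ass}}

Consider the stopping times
\[
\kappa_t=\inf\{u\geq t:X_u\geq U_u\},\qquad \lambda_t=\inf\{u\geq t:Y_u\leq L_u\}.
\]
They are at most $T$ by \eqref{eq:standing}, and the symmetry exchanges them. The next lemma does not require Assumption \ref{ass}.

\begin{lemma}\label{lem:cut}
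For all $\si\in\STOP_t$, we have $C^X_t(\si\wedge\kappa_t)\leq C^K_t(\si)$.
\end{lemma}

\begin{proof}
The process $K$ equals $X$ on $[t,\kappa_t)$ and equals $U$ at $\kappa_t$ (by right-continuity, in continuous time). Hence, for every $\tau\in\STOP_t$,
\[
G^X(\tau,\si\wedge\kappa_t)=G^K(\tau\wedge\kappa_t,\si),
\]
as both sides are $X_\tau$ if $\tau<\si\wedge\kappa_t$, and $U_{\si\wedge\kappa_t}$ otherwise.
\end{proof}

Since $L\leq V$, Assumption \ref{ass} gives
\begin{equation}\label{eq:KV}
K=(X\wedge Y)\vee L\leq V.
\end{equation}
So instead of collecting $K_s$ at time $s$, the max-player does almost as well by playing the standard game from $s$ onwards. This is the content of the last lemma.

\begin{lemma}\label{lem:restart}
Under Assumption \ref{ass}, $C^K_t(\si)\leq C^L_t(\si)$ for all $\si\in\STOP_t$.
\end{lemma}

\begin{proof}
Fix $\ep>0$. For each deterministic $s\geq t$,
\begin{equation}\label{eq:restart}
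G^K(s,\si)\leq\E_sG^L(\tau^\ep_s,\si)+\ep .
\end{equation}
Indeed, on $\{\si\leq s\}$ both payoffs equal $U_\si$. On $\{s<\si\}$, use $K_s\leq V_s\leq\E_s\wt R(\tau^\ep_s,\si\vee s)+\ep$ and $\wt R\leq G^L$.

If $\tau\in\STOP_t$ takes finitely many values, then $\tau'=\sum_s\I_{\{\tau=s\}}\tau^\ep_s$ belongs to $\STOP_t$. Multiplying \eqref{eq:restart} by $\I_{\{\tau=s\}}$, summing over $s$ and applying $\E_t$, we get
\[
\E_tG^K(\tau,\si)\leq\E_tG^L(\tau',\si)+\ep\leq C^L_t(\si)+\ep .
\]
In continuous time, every $\tau\in\STOP_t$ is a decreasing limit of such stopping times, and $s\mapsto G^K(s,\si)$ is right-continuous. The bound $\E_tG^K(\tau,\si)\leq C^L_t(\si)+\ep$ therefore holds for all $\tau$ by dominated convergence. Let $\ep\downarrow0$.
\end{proof}

\begin{proposition}\label{prop:suff}
Under Assumption \ref{ass}, the following hold for all $t$ and $\ep\geq0$.

\noindent (i) The game $\GDG_t$ has value $V_t$, and its $\ep$-optimal strategies are $\ep$-optimal in $\SDG_t$.

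\noindent (ii) If $\tau,\si$ are $\ep$-optimal in $\SDG_t$, then $\tau\wedge\lambda_t,\ \si\wedge\kappa_t$ are $\ep$-optimal in $\GDG_t$.

\noindent (iii) We have $\tau^\ep_t\leq\lambda_t$ and $\si^\ep_t\leq\kappa_t$. Hence $\tau^\ep_t,\si^\ep_t$ are $\ep$-optimal in $\GDG_t$ for $\ep>0$, and in discrete time also for $\ep=0$.
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:cut} and \ref{lem:restart},
\begin{equation}\label{eq:chain}
C^X_t(\si\wedge\kappa_t)\leq C^K_t(\si)\leq C^L_t(\si)\leq C^X_t(\si)\qquad(\si\in\STOP_t).
\end{equation}
Taking essential infima and using Lemma \ref{lem:cost} gives $\overline V_t=V_t$. By symmetry $\underline V_t=V_t$. Parts (i) and (ii) can now be read off \eqref{eq:chain} and its symmetric counterpart.

For (iii), note that \eqref{eq:KV} holds at all times outside a single null set, since in continuous time both sides are right-continuous. Thus $U_{\kappa_t}=K_{\kappa_t}\leq V_{\kappa_t}$, so $\si^\ep_t\leq\kappa_t$. By symmetry $\tau^\ep_t\leq\lambda_t$. Now apply (ii) and Theorem \ref{thm:standard}.
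\end{proof}

\subsubsection{Necessity of Assumption \ref{ass}}

\begin{proposition}\label{prop:nec}
If $\GDG_t$ has a value, then $X_t\wedge Y_t\leq V_t\leq X_t\vee Y_t$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:cost} and $C^L_t\leq C^X_t$ give $V_t\leq\overline V_t$, and by symmetry $\underline V_t\leq V_t$. So the value is $V_t$. Every $\si\in\STOP_t$ costs at least $G^X(t,\si)\geq X_t\wedge Y_t$, whence $V_t\geq X_t\wedge Y_t$. The upper bound follows by symmetry.
\end{proof}

We can now state the main results of \cite{Guo}. Parts (i)--(iii) contain Theorem 3.15 there, and part (iv) contains Theorem 2.16.

\begin{theorem}[Guo]\label{thm:main}
Let $X,Y,Z$ be adapted processes satisfying \eqref{eq:standing}. In continuous time, let them be c\`adl\`ag and let the filtration be right-continuous. Put $L=X\wedge Z$ and $U=Y\vee Z$, and let $V$ be the value process of $\SDG(L,U,Z)$.

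\noindent (i) Assumption \ref{ass} holds if and only if $\GDG_t(X,Y,Z)$ has a value and $\ep$-optimal strategies for all $t$ and all $\ep>0$. In that case the value is $V_t$, and the stopping times \eqref{eq:times} are $\ep$-optimal.

\noindent (ii) All the games $\GDG_t(X,Y,Z)$ have Nash equilibria if and only if Assumption \ref{ass} holds and all the games $\SDG_t(L,U,Z)$ have Nash equilibria. In continuous time, if Assumption \ref{ass} holds and $L$ and $-U$ have no negative jumps, then
\[
\tau^*_t=\lim_{\ep\downarrow0}\tau^\ep_t,\qquad \si^*_t=\lim_{\ep\downarrow0}\si^\ep_t
\]
form a Nash equilibrium of $\GDG_t(X,Y,Z)$.

\noindent (iii) Under Assumption \ref{ass}, for each fixed $t$, the game $\GDG_t(X,Y,Z)$ has a Nash equilibrium exactly when $\SDG_t(L,U,Z)$ has one.

\noindent (iv) In discrete time, where $V$ is given by \eqref{eq:recursion}, all the games $\GDG_t(X,Y,Z)$ have Nash equilibria if and only if Assumption \ref{ass} holds. One such equilibrium is then $(\tau^0_t,\si^0_t)$.
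\end{theorem}

\begin{proof}
A Nash equilibrium is a pair of $0$-optimal strategies, so Propositions \ref{prop:suff} and \ref{prop:nec} give everything except the claim about $(\tau^*_t,\si^*_t)$.

For that claim, note that $\si_n=\si^{1/n}_t$ increases to $\si^*_t\in\STOP_t$, and fix $\tau\in\STOP_t$. On $\{\tau<\si^*_t\}$ we have $G^X(\tau,\si_n)=X_\tau$ for large $n$. Elsewhere $G^X(\tau,\si_n)=U_{\si_n}$, whose limit is at least $U_{\si^*_t}$ because $U$ has no positive jumps. By dominated convergence and Proposition \ref{prop:suff}(iii),
\[
\E_tG^X(\tau,\si^*_t)\leq\lim_n\E_tG^X(\tau,\si_n)\leq V_t .
\]
Thus $\si^*_t$ is $0$-optimal, and so is $\tau^*_t$ by symmetry.
\end{proof}

\section{Dynkin Games with a Fixed Starting Time}\label{sec:fixed}

Lemmas \ref{lem:cost} and \ref{lem:cut} do not use Assumption \ref{ass}, and they are enough to compute the upper and lower values. Let $V^+$ and $V^-$ be the value processes of the standard games
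\[
\SDG(X\wedge U,\,U,\,U)\qquad\text{and}\qquad\SDG(L,\,Y\vee L,\,L),
\]
respectively. In discrete time, \eqref{eq:recursion} becomes $V^\pm_T=Z_T$ and
\[
V^+_t=U_t\wedge(X_t\vee\E_tV^+_{t+1}),\qquad V^-_t=L_t\vee(Y_t\wedge\E_tV^-_{t+1}).
\]
For $Z=Y$, both reduce to the recursion that \cite[Example 2.12]{Guo} derives from Ohtsubo \cite{Ohtsubo}.

\begin{theorem}\label{thm:fixed}
Let $X,Y,Z$ be as in Theorem \ref{thm:main}, and fix $t$. Whether or not Assumption \ref{ass} holds,
\[
\overline V_t=V^+_t,\qquad \underline V_t=V^-_t .
\]
Hence $\GDG_t(X,Y,Z)$ has a value if and only if $V^+_t=V^-_t$, and both players then have $\ep$-optimal strategies for all $\ep>0$. In discrete time, the same equality is necessary and sufficient for $\GDG_t(X,Y,Z)$ to have a Nash equilibrium.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:cost} applied to $(K,U,U)$, the cost of $\si$ in $\SDG_t(K,U,U)$ is $C^K_t(\si)$. By Lemma \ref{lem:cut},
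\[
C^X_t(\si\wedge\kappa_t)\leq C^K_t(\si)\leq C^X_t(\si).
\]
So $\overline V_t=V^+_t$. Moreover, if $\si$ is $\ep$-optimal in $\SDG_t(K,U,U)$, then $\si\wedge\kappa_t$ costs at most $\overline V_t+\ep$ in $\GDG_t$. Theorem \ref{thm:standard} supplies such a $\si$ for every $\ep>0$, and in discrete time also for $\ep=0$. The corresponding statements for the max-player follow by symmetry.
\end{proof}

\end{document}
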